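# Uniqueness Under All Information Structures Implies Global Stability for Concave N-Person Games with Scalar Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study concave n-person games in which each strategy is a number in a compact interval and the marginal payoffs are continuously differentiable. The players may have private, strictly convex costs, and their information is described by an arbitrary finite type space with a common prior. It is proved that the equilibrium point is unique for all such costs and information if and only if the projected gradient dynamics are globally asymptotically stable for all of them. Both properties are equivalent to a form of Rosen's diagonal concavity whose weights are monotone functions of intervals. When the costs are strongly convex, the same uniqueness property gives a polynomial bound on the time of convergence which does not involve the weights. It also gives a gradient method which finds an approximate equilibrium point with polynomially many evaluations. An example shows that uniqueness no longer implies stability when the strategies are two-dimensional.

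## 1. Introduction.

Rosen [14] derived three conclusions from diagonal strict concavity and its differential form: the equilibrium point of a concave game is unique, the gradient dynamics converge to it, and a gradient method finds it. Later work has supplied other hypotheses with similar consequences. These include diagonal dominance [5], spectral conditions on a network [13], and monotonicity in non-Euclidean norms [3]. In each case uniqueness and stability are deduced from a common inequality. Uniqueness in a single model does not imply stability, as Scarf [16] showed for markets and Hart and Mas-Colell [7] showed for general uncoupled dynamics in games.

Rosen's hypothesis gives a strong kind of uniqueness, however. Ui [18] proved that the equilibrium remains unique whatever private information the players receive, and Su and Xu [17] obtained such a result from a dominance condition. Miyashita and Ui [10] found a condition which is necessary as well as sufficient when best responses are linear and interactions are undirected. Related questions have been studied for congestion games by Harks [6], and for coarse correlated equilibria by Sandomirskiy and Wincelberg [15].

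Here this strong uniqueness is taken as the hypothesis. We show that, for smooth games with scalar strategies and orthogonal constraints, it implies the other two conclusions. The payoffs may be nonlinear and asymmetric, and no genericity, connectedness or sign condition is placed on the interactions.

Section 2 describes the model, which has finitely many types and strictly convex private costs. In Section 3 we define diagonal concavity in the wide sense. Theorems 1 and 2 show that it is necessary and sufficient for uniqueness under all costs and information. The essential feature of the condition is that its weights are monotone.

Section 4 contains the main result. Theorem 3 shows that the gradient dynamics are then globally asymptotically stable for all rates of adjustment. Suppose further that there are $N$ types, the rates are equal to one, the marginal payoffs have Lipschitz constant $L$, and the costs have curvature at least $\mu$, where $0<\mu\le L$. Then every trajectory is within $\epsilon$ of equilibrium after time

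$$O\!\left(\frac{N\log 2N}{\mu}\Big(N\log\frac{2NL}{\mu}+\log\frac1\epsilon\Big)\right),$$

with an absolute implied constant. Thus a purely qualitative hypothesis gives a rate which is uniform over the whole class of games. Theorem 4 collects the equivalent conditions, among them local stability of all equilibria under all costs and information. Theorem 5 shows that the restriction to scalar strategies cannot be removed.

In Section 5 we give a gradient method which makes no use of the weights. For an n-person game with the uniqueness property, whose marginal payoffs have bound and Lipschitz constant $L$, it finds an $\epsilon$-equilibrium with a number of evaluations polynomial in $n$ and $L/\epsilon$ (Theorems 6 and 7). For general concave games the approximation problem is PPAD-hard [12].

Several of the tools are borrowed. The minimax theorem is used as in the theory of correlated equilibrium [8]. Liapunov functions which are sums of integrals are familiar from diagonal stability theory [9]. The iteration of Section 5 is the implicit gradient step solved by successive substitution, as in Nemirovski [11]. A connection between cycles and equilibria driven by extrinsic signals was found in a different setting by Azariadis and Guesnerie [1].

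## 2. Formulation of the Game.

Player $i$ chooses $x_i\in[0,1]$, $i=1,\dots,n$, and receives $\varphi_i(x,s)$. The state $s$ belongs to a set $S$, which may be a single point. We assume that $\varphi_i$ is continuous in $x$ and concave in $x_i$, and that $g_i=\partial\varphi_i/\partial x_i$ is continuously differentiable in $x$ on $[0,1]^n$. The Jacobian of $g=(g_1,\dots,g_n)$ is denoted by $G(x,s)$, and $\|\cdot\|$ is the maximum norm.

An *information structure* consists of disjoint finite sets of types $\Theta_1,\dots,\Theta_n$ and a probability $\pi$ of finite support on $\Theta_1\times\dots\times\Theta_n\times S$. Each type $u$ is required to have marginal probability $\pi_u>0$. The total number of types is $N$.

An *environment* is an information structure together with, for each type $u$, a nonempty closed interval $R_u\subset[0,1]$ and a strictly convex, continuously differentiable cost $c_u$. It is called *quadratic* if all the costs are quadratic and all $R_u=[0,1]$.

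A joint strategy is a point $x\in R=\prod_uR_u\subset E^N$. For a profile of types $q=(q_1,\dots,q_n)$ we write $x_q=(x_{q_1},\dots,x_{q_n})$. Each type maximizes its conditional expected payoff less its cost. For $u\in\Theta_i$, the gross and net marginal payoffs are

$$\gamma_u(x)=\frac1{\pi_u}\sum_{(q,s):\,q_i=u}\pi(q,s)\,g_i(x_q,s),\qquad f_u(x)=\gamma_u(x)-c_u'(x_u). \tag{2.1}$$

By concavity, $x^\circ\in R$ is an equilibrium point if and only if

$$f_u(x^\circ)(\xi-x_u^\circ)\le0\quad\text{for all }u\text{ and all }\xi\in R_u. \tag{2.2}$$

The types are the players of a concave $N$-person game, so an equilibrium point exists by [14, Theorem 1]. With one type for each player and one state we have an ordinary game of complete information.

Only finitely many states occur in any of our arguments. We let $L>0$ be a bound for $\sum_j|G_{ij}(x,s)|$ over all $i$, all $x$ and these states. Then

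$$\|\gamma(x)-\gamma(y)\|\le L\|x-y\|. \tag{2.3}$$

## 3. Characterization of Uniqueness.

We write $[\xi,\eta]$ for the closed interval with endpoints $\xi,\eta$, taken in either order. Let $\mathcal I$ be a finite nonempty family of closed subintervals of $[0,1]$. An *interval weight* for $\mathcal I$ is a function $w\ge0$, defined on the closed subintervals of the members of $\mathcal I$, which vanishes on single points and satisfies $w(I)\le w(J)$ when $I\subset J$.

**Definition**

The game is *diagonally concave in the wide sense* if the following holds. For every finite $S_0\subset S$, and all families $\mathcal I_1,\dots,\mathcal I_n$ which contain among them an interval of positive length, there are interval weights $w_i$ for $\mathcal I_i$, not all identically zero, such that

$$\sum_{i=1}^n w_i[x_i,y_i]\;\operatorname{sgn}(y_i-x_i)\,\big(g_i(y,s)-g_i(x,s)\big)\le0 \tag{3.1}$$

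whenever $s\in S_0$ and all the $w_i[x_i,y_i]$ are defined.

Rosen's inequality, in its non-strict form, is the case $w_i[x_i,y_i]=r_i|y_i-x_i|$.

**Theorem 1**

*If the game is diagonally concave in the wide sense, then every environment has a unique equilibrium point.*

Proof:

Let $x\ne y$ be equilibrium points. Take $\mathcal I_i=\{[x_u,y_u]:u\in\Theta_i\}$, and let $S_0$ consist of the states which occur. Put $\psi_u=\pi_uw_i[x_u,y_u]\operatorname{sgn}(y_u-x_u)$ for $u\in\Theta_i$. Since the weights are monotone, some $\psi_u\ne0$. Applying (3.1) to $x_q,y_q$ and taking the expectation gives $\sum\psi_u(\gamma_u(y)-\gamma_u(x))\le0$. On the other hand, (2.2) and strict convexity give

$$\sum_u\psi_u(\gamma_u(y)-\gamma_u(x))\ge\sum_u\psi_u(c_u'(y_u)-c_u'(x_u))>0,$$

a contradiction. ∎

For the converse we use a theorem of Fiedler and Pták [4]. All principal minors of a real matrix $A$ are nonnegative if and only if, for every $\zeta\neq0$, there is an index $u$ with $\zeta_u\ne0$ and $\zeta_u(A\zeta)_u\ge0$.

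Given an information structure and a point $a\in(0,1)^N$, define

$$M_{uv}=\pi_u\,\frac{\partial\gamma_u}{\partial x_v}(a). \tag{3.2}$$

We say that the game has *property P* if all principal minors of $-M$ are nonnegative, for every information structure and every such $a$.

**Lemma 1**

*If every quadratic environment has a unique equilibrium point, then the game has property P.*

Proof:

Otherwise, for some $M$, there is a vector $\zeta\neq0$ with $\zeta_u(M\zeta)_u>0$ for all $u$ in its support $J$. Fix $\tau>0$ so small that $y=a+\tau\zeta$ is interior and

$$(y_u-a_u)(\gamma_u(y)-\gamma_u(a))>0,\qquad u\in J. \tag{3.3}$$

Give each $u\notin J$ the marginal cost $c_u'(\xi)=\gamma_u(a)+C(\xi-a_u)$. Keep the coordinates of $y$ in $J$ fixed, and replace the others by an equilibrium point of the game among the remaining types. By (2.2) and (2.3) each of these coordinates changes by at most $L/C$. Thus (3.3) still holds if $C$ is large.

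For $u\in J$, let $c_u'$ be the affine function equal to $\gamma_u(a)$ at $a_u$ and to $\gamma_u(y)$ at $y_u$. Its slope is positive by (3.3). In this quadratic environment both $a$ and $y$ are equilibrium points. ∎

Principal minors are unchanged by transposition. We now apply duality to the transposed matrix. This allows us to prescribe a weight for each player, and to obtain a speed of movement suited to that weight.

**Lemma 2**

*Assume property P. Let $A\subset(0,1)$, $H\subset(0,\infty)$ and $S_0\subset S$ be finite and nonempty, and let $\delta>0$. There are numbers $z_j(a,h)>0$, for $j=1,\dots,n$, $a\in A$, $h\in H$, with the following property. If $a\in A^n$, $s\in S_0$, and each $|\lambda_j|$ belongs to $H\cup\{0\}$, then*

$$\lambda^TG(a,s)\,z\le\delta\sum_j|z_j|, \tag{3.4}$$

*where $z_j=\operatorname{sgn}(\lambda_j)\,z_j(a_j,|\lambda_j|)$ if $\lambda_j\neq0$, and $z_j=0$ otherwise.*

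Proof:

Form a matrix with a column for each $(a,\lambda,s)$ with $\lambda\ne0$, and a row for each $(j,a_j,\lambda_j)$ with $\lambda_j\ne0$. When the $j$th coordinates of the column agree with the row, the entry is

$$\operatorname{sgn}(\lambda_j)\,(G(a,s)^T\lambda)_j-\delta.$$

All other entries are zero.

A probability $\pi$ on the columns defines an information structure in which player $j$ has type $(j,a_j,\lambda_j)$, the value $\lambda_j=0$ being allowed. Evaluate (3.2) at the point where this type plays $a_j$, and let $\zeta$ assign to it the value $\lambda_j$. For a type $v$ with $\zeta_v\ne0$, the $\pi$-average of row $v$ is

$$\operatorname{sgn}(\zeta_v)(M^T\zeta)_v-\delta\pi_v.$$

By the Fiedler–Pták theorem applied to $-M^T$, this is negative for some $v$.

Since this holds for every $\pi$, the minimax theorem gives a convex combination of the rows which is negative in every column. After a small change its coefficients are all positive. They satisfy (3.4), but may depend on the sign of $\lambda_j$. Adding the inequalities for $\lambda$ and $-\lambda$ removes this dependence. ∎

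**Theorem 2**

*A game with property P is diagonally concave in the wide sense. In particular, this is so if every quadratic environment has a unique equilibrium point.*

Proof:

Fix $S_0$ and the families $\mathcal I_i$. Divide $[0,1]$ into $m$ equal cells, and let $\hat\xi$ be the midpoint of the cell containing $\xi$. Apply Lemma 2 with $A$ the set of midpoints, $H=\{1/m,2/m,\dots,1\}$ and $\delta=1/m$.

We say that player $i$ moves *at level* $k$ if his speed at $\xi$ is $z_i(\hat\xi,k/m)$. At level $0$ he is at rest. The time needed to cross an interval $I$ at level $k\geq1$ is

$$T_i(I,k)=\int_I\frac{d\xi}{z_i(\hat\xi,k/m)}.$$

Let $T>0$ be the largest of the numbers $T_i(I,m)$, over all $i$ and all $I\in\mathcal I_i$. For a subinterval $I$ of a member of $\mathcal I_i$, let $k_i(I)$ be the largest $k\in\{1,\dots,m\}$ with $T_i(I,k)\ge T$, or zero if there is none. Put $w_i=k_i/m$.

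Since $T_i(I,k)$ increases with $I$ for each $k$, these are interval weights. Their maximum over the members of the families is $1$.

Now take $x,y$ as in (3.1), and write $I=[x_i,y_i]$ and $k=k_i(I)$. Player $i$ can go monotonically from $x_i$ to $y_i$ in time exactly $T$, using only the levels $k$ and $k+1$:

- If $k=m$, then $T_i(I,m)=T$, and he uses level $m$ throughout.
- If $1\le k<m$, then $T_i(I,k)\ge T>T_i(I,k+1)$. He changes from level $k$ to level $k+1$ at a suitable point of $I$.
- If $k=0$, he arrives early by using level $1$, and then rests.

Let $x(t)$ be the resulting joint path. Let $\lambda_i(t)$ be the current level of player $i$ multiplied by $\operatorname{sgn}(y_i-x_i)/m$. It differs by at most $1/m$ from the constant $\psi_i=w_i[x_i,y_i]\operatorname{sgn}(y_i-x_i)$. Except at finitely many times, (3.4) holds with $a=\hat x(t)$ and $z=\dot x(t)$.

Let $\omega_m$ bound the change in an entry of $G(\cdot,s)$, $s\in S_0$, over a distance $1/m$, with $\omega_m\to0$. Since $\int_0^T\sum_j|\dot x_j|\,dt\le n$, we obtain

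$$\psi^T\big(g(y,s)-g(x,s)\big)=\int_0^T\psi^TG(x(t),s)\,\dot x\,dt\le n\Big(\frac1m+n\omega_m+\frac{nL}m\Big). \tag{3.5}$$

The weights take values in $[0,1]$. By Tychonoff's theorem they have a cluster point, as $m\to\infty$, in the topology of pointwise convergence. The cluster point consists of interval weights, and its maximum over the finitely many members of the families is still $1$. By (3.5) it satisfies (3.1). ∎

We give three examples to indicate the extent of the class.

(a) Suppose $\sum_{j\ne i}|G_{ij}|d_j\le-G_{ii}d_i$ everywhere, for some $d>0$. This is diagonal dominance. Let $\ell$ be the largest value of $|I|/d_i$ over all $i$ and $I\in\mathcal I_i$. Then (3.1) holds with $w_i(I)=1$ when $|I|=\ell d_i$, and $w_i(I)=0$ otherwise.

(b) Consider the Cournot game $\varphi_i=x_iP(\sum_j x_j)$ with $P(Q)=P_0-e^{kQ}$ and $k>0$. Here $G_{ij}=P'\cdot(\delta_{ij}+1+kx_i)$. For $k>6$ and $n\ge4$ neither Rosen's inequality nor the dominance in (a) holds. Indeed, by symmetry the constant weights could be taken equal, and the two conditions then fail at $(0,1,0,\dots,0)$ and at $0$, respectively.

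Now join $x$ to $y$ in unit time by the path on which each $\log(1+kx_i)$ changes at a constant rate $\psi_i$. Along it

$$k\,\psi^TG\dot x=P'\cdot\Big[\sum_i(1+kx_i)\psi_i^2+\Big(\sum_i(1+kx_i)\psi_i\Big)^2\Big]\le0.$$

Thus (3.1) holds with $w_i=|\log(1+ky_i)-\log(1+kx_i)|$.

(c) Let the players be divided into ordered groups, with the marginal payoffs of each group independent of the strategies of later groups. Suppose each group is diagonally concave in the wide sense when the earlier strategies are regarded as part of the state. Then so is the whole game. We use the weights of the first group which has an interval of positive length, and give zero weight to the rest.

## 4. Global Stability and Rate of Convergence.

In a given environment, Rosen's dynamic model with rates $r_u>0$ is

$$\dot x_u=r_uf_u(x), \tag{4.1}$$

except that $\dot x_u=0$ when $x_u$ is an endpoint of $R_u$ and $f_u$ points out of $R_u$. This is a Lipschitz perturbation of the subgradient flow of a convex function. It therefore has a unique absolutely continuous solution from each point of $R$, which depends continuously on that point, uniformly on bounded time intervals [2, Chap. III]. Its rest points are the equilibrium points. By changing the unit of time we may suppose that $1\le r_u\le\bar r$.

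We say that the costs have *curvature at least* $\mu$ if each $c_u(\xi)-\mu\xi^2/2$ is convex.

**Theorem 3**

*Suppose that every quadratic environment has a unique equilibrium point. Then in every environment, and for all positive rates, the equilibrium point $x^\circ$ is unique and globally asymptotically stable for (4.1).*

*If the costs have curvature at least $\mu$, where $0<\mu\le L$, and if $1\le r_u\le\bar r$ and $0<\epsilon<1$, then every solution satisfies $\|x(t)-x^\circ\|\le\epsilon$ for*

$$t\ge\frac{64N\log_2(4N)}{\mu}\,\Lambda,\qquad \Lambda=2N\log\frac{128NL\bar r}{\mu}+\log\frac1\epsilon. \tag{4.2}$$

Uniqueness follows from Theorems 1 and 2. The difficulty in proving stability is that the weights may vanish for most of the players, and nothing is known about their ratios. We therefore use a succession of Liapunov functions. Each one shortens a single side of a box which confines the trajectory.

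Translate the coordinates so that $x^\circ=0$. By a *box* we mean a set $B=\prod_u[-b_{u,-},b_{u,+}]\subset R$. It has $2N$ *sides* $e=(u,\pm)$, of lengths $b_e\in[0,1]$. We write $x_e=\pm x_u$, $f_e=\pm f_u$, $\gamma_e=\pm\gamma_u$ and $r_e=r_u$.

For $0<\beta\le1$, strict convexity gives a number $\mu(\beta)\in(0,L]$ such that

$$|c_u'(\xi)-c_u'(0)|\ge\mu(\beta)|\xi|\qquad\text{for }\xi\in R_u,\ |\xi|\ge\frac\beta{32N}. \tag{4.3}$$

When the curvature is at least $\mu$ we take $\mu(\beta)=\mu$. Put

$$\sigma(\beta)=\frac{\beta\,\mu(\beta)}{128NL\bar r}.$$

A box is *split at* $\beta$ if each side is either *long*, meaning $b_e\ge\beta$, or *short*, meaning $b_e\le\sigma(\beta)$, and at least one side is long.

**Lemma 3**

*Let the game be diagonally concave in the wide sense, let $B$ be split at $\beta$, and write $\mu=\mu(\beta)$, $\sigma=\sigma(\beta)$. There are nondecreasing functions $p_e\ge0$ on $(0,\infty)$, not all zero, which vanish for short sides and are constant on $[b_e-\sigma,\infty)$ for long sides, with the following property. If*

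$$V_e(\xi)=\frac1{r_e}\int_0^\xi p_e,\qquad D(x)=\sum_{x_e>0}\frac{p_e(x_e)\,x_e}{r_e},\qquad W(\alpha)=\max_eV_e\big((1-\alpha)b_e\big),$$

*then for every $x\in B$*

$$\sum_{x_e>0}p_e(x_e)\,\big[f_e(x)+L\sigma\big]\le-\frac\mu2D(x)+\frac\mu8W(\tfrac12). \tag{4.4}$$

Proof:

Let $\mathcal I_i$ contain, for each $u\in\Theta_i$, the point $x_u^\circ$ and the intervals $[x_u^\circ,x_u^\circ\pm b_{u,\pm}]$ belonging to long sides. Here we use the original coordinates. Take the weights given by the definition, and for a long side $e=(u,\pm)$ put

$$p_e(\xi)=\pi_u\,w_i\big[x_u^\circ,\;x_u^\circ\pm\min(\xi+\sigma,b_e)\big].$$

Put $p_e=0$ for short sides. These functions have the stated form.

Given $x\in B$, set $y_e=\min(x_e+\sigma,b_e)$ when $x_e>0$ and $e$ is long, and set the other coordinates of $y$ equal to zero. Then $\|y-x\|\le\sigma$. The expectation of (3.1) gives

$$\sum_{x_e>0}p_e(x_e)\,\big(\gamma_e(y)-\gamma_e(0)\big)\le0.$$

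Also $f_e(0)\le0$ whenever $x_e>0$, by (2.2). Using (2.3), we find that the left side of (4.4) is at most

$$\sum_{x_e>0}p_e(x_e)\,\big[2L\sigma-|c_u'(x_u)-c_u'(0)|\big]. \tag{4.5}$$

Let $\rho=\beta/(32N)$, so that $2L\sigma=\mu\rho/(2\bar r)$. By (4.3), a term of (4.5) with $x_e\ge\rho$ is at most $-\mu p_e(x_e)x_e/(2r_e)$. A term with $x_e<\rho$ exceeds this same expression by at most $\mu\rho\,p_e(x_e)/r_e$. For a long side with $x_e<\rho$, monotonicity gives

$$W(\tfrac12)\ge V_e(b_e/2)\ge\frac\beta4\cdot\frac{p_e(x_e)}{r_e}.$$

There are at most $N$ terms, so the total excess is at most $4N\mu\rho\,W(\frac12)/\beta=\mu W(\frac12)/8$. ∎

The Liapunov function associated with $B$ is

$$V(x)=\sum_{x_e>0}V_e(x_e).$$

Since the $p_e$ are nondecreasing, $V$ is convex on $E^N$ and $V\le D$. Its level sets may lie very close together, so that a large decrease in $V$ shortens the box only a little. The next lemma shows that the time taken is then small in the same proportion.

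**Lemma 4**

*Under the assumptions of Lemma 3, let a solution of (4.1) lie in $B$ for $t\ge t_0$, and put $d=\log_2(4N)$. There are a long side $e$ and a number $\alpha\in(0,\frac12]$ such that*

$$x_e(t)\le(1-\alpha)b_e\qquad\text{for }t\ge t_0+32\,d\,\alpha/\mu. \tag{4.6}$$

*Moreover $\alpha^d\ge(\sigma/2)^{d+1}/\bar r$.*

Proof:

Choose $\alpha$ to maximize $\alpha^dW(\alpha)$ on $[0,\frac12]$, and write $W^*=W(\alpha)$. Let $\bar p>0$ be the largest value taken by any $p_e$. Then $W^*\le\bar p$. Since the function attaining $\bar p$ is constant from $b_e-\sigma$ on, we also have $W(\sigma/2)\ge\bar p\,\sigma/(2\bar r)$. This gives the lower bound on $\alpha$, and shows that $W^*>0$.

For $x\in B$ with $V(x)>0$, define $\theta>0$ by

$$V(x)=2NW^*(\alpha/\theta)^d. \tag{4.7}$$

We claim that

$$D(x)\ge\frac{V(x)}{4\theta}. \tag{4.8}$$

For $\theta\ge\frac14$ this follows from $D\ge V$. For $\theta<\frac14$, the choice of $\alpha$ gives $W(\theta)\le V(x)/(2N)$. Furthermore, whenever $x_e>0$,

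$$V_e(x_e)\le W(\theta)+2\theta\,p_e(x_e)\,x_e/r_e.$$

This is immediate if $x_e\le(1-\theta)b_e$. Otherwise it follows from $x_e-(1-\theta)b_e\le\theta b_e\le2\theta x_e$. Summing gives $V\le V/2+2\theta D$, which is (4.8).

When $x_e>0$, the constraint can only prevent an increase of $x_e$, so $\dot x_e\le r_ef_e$. By the chain rule and (4.4), for almost all $t\ge t_0$,

$$\dot V\le-\frac\mu2D+\frac\mu8W(\tfrac12).$$

While $V\ge W^*/2$ we have $W(\frac12)\le W^*\le2D$. Hence $\dot V\le-\mu D/4\le-\mu V/(16\theta)$, and by (4.7) this means

$$\dot\theta\ge\frac\mu{16\,d}.$$

But $V\ge W^*/2$ is equivalent to $\theta\le2\alpha$. Therefore $V\le W^*/2$ from time $t_0+32d\alpha/\mu$ on. A side with $V_e((1-\alpha)b_e)=W^*$ is long and satisfies (4.6). ∎

Proof of Theorem 3:

By Theorem 2 the game is diagonally concave in the wide sense. Put $\beta_0=\epsilon$ and $\beta_{j+1}=\sigma(\beta_j)$, and define

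$$\Phi(B)=\sum_e\log\max\big(1,\;b_e/\beta_{2N}\big). \tag{4.9}$$

Then $0\le\Phi\le2N\log(1/\beta_{2N})$.

Suppose $B$ has a side longer than $\epsilon$. The other $2N-1$ lengths miss at least one of the $2N$ open intervals $(\beta_{j+1},\beta_j)$, $0\le j<2N$. Hence $B$ is split at the corresponding $\beta_j$. Its long sides have length at least $\beta_{2N-1}\ge2\beta_{2N}$, so multiplying one of them by $1-\alpha$, with $\alpha\le\frac12$, lowers $\Phi$ by at least $\alpha$.

Start with $B=R$, and apply Lemma 4 repeatedly as long as some side is longer than $\epsilon$. The numbers $\alpha$ are bounded away from zero, and their sum is at most $2N\log(1/\beta_{2N})$. The process therefore ends, and the total time is at most

$$\frac{64\,N\,d\,\log(1/\beta_{2N})}{\min_{j<2N}\mu(\beta_j)}.$$

From then on $\|x(t)\|\le\epsilon$.

This time does not depend on the starting point. Together with continuous dependence on the starting point, this gives Liapunov stability as well as convergence. If the curvature is at least $\mu$, then $\log(1/\beta_{2N})=\Lambda$, and we obtain (4.2). ∎

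The dependence on $N$ cannot be removed. Take complete information, $g_1=0$, $g_i=Lx_{i-1}$ for $i>1$, unit rates, and costs $\mu\xi^2/2$. Example (c) applies, and $x^\circ=0$. Starting from $(1,\dots,1)$, player $i>1$ stays at $1$ until $x_{i-1}$ has fallen to $\mu/L$, and always $\dot x_i\ge-\mu x_i$. The time required is thus at least $[(N-1)\log(L/\mu)+\log(1/\epsilon)]/\mu$.

We now collect the equivalent conditions.

**Theorem 4**

*For a game satisfying the assumptions of Section 2, the following are equivalent.*

1. *Every quadratic environment has a unique equilibrium point.*
2. *The game has property P.*
3. *The game is diagonally concave in the wide sense.*
4. *In every environment, and for all positive rates, (4.1) has a globally asymptotically stable equilibrium point.*
5. *In every quadratic environment, every equilibrium point is Liapunov stable for (4.1) with unit rates.*

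Proof:

The first three are equivalent by Lemma 1 and Theorems 1 and 2. They imply the fourth by Theorem 3, and the fourth implies the fifth.

Suppose property P fails, so that at some point $a$ the principal minor of $-M$ on a set $J$ is negative. Take $c_u'(\xi)=\gamma_u(a)+C_u(\xi-a_u)$. Choose $C_u>0$ small on $J$, and then very large outside $J$. Then $a$ is an interior equilibrium point and $\det(\operatorname{diag}(\pi_uC_u)-M)<0$. Consequently the Jacobian of $f$ at $a$ has a positive real eigenvalue, and $a$ is unstable. Thus the fifth condition implies the second. ∎

Private information is essential here. Take $n=3$ and $g_i=2-x_i-3x_{i-1}$, with indices modulo $3$. The principal minors of $-G$ are positive, so under complete information the equilibrium point is unique for all convex costs. With costs $(\xi-\frac12)^2/8$ and unit rates, however, the Jacobian at equilibrium has eigenvalues of real part $\frac14$. By Theorem 4, the same game must have two equilibrium points in some quadratic environment.

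A player whose strategy set is a rectangle may be replaced by one player for each coordinate. Theorem 3 then applies if uniqueness persists when these coordinates are separately informed. If instead each type chooses a whole vector, the conclusion can fail.

**Theorem 5**

*There is a three-person concave quadratic game with strategy sets $[-1,1]^2$ which has a unique equilibrium point for every finite information structure and all differentiable strictly convex costs, but whose equilibrium point is unstable for the gradient dynamics with unit rates, under complete information and certain such costs.*

Proof:

Let

$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad A_1=\frac12\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad A_2=\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad A_3=-A_1-A_2.$$

Each $I+A_i$ is positive definite, and each $A_iJ$ is symmetric. Put $U_i=(I+A_i)^{1/2}$, and let $U$ be the $6\times2$ matrix with blocks $U_i$. Since $U^TU=3I$, the orthogonal projection on the range of $U$ is $\Pi=UU^T/3$. Define $K$ by $K_{ii}=0$ and

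$$K_{ij}=U_i^{-1}\Big[\tfrac12J+\tfrac13(A_i-A_j)J\Big]U_j^{-1},\qquad i\ne j.$$

Then $K$ is skew-symmetric and $KU=UJ$.

The matrix $G_0=K-(I-\Pi)$ has symmetric negative definite diagonal blocks. It satisfies $G_0U=UJ$, so it has a pair of purely imaginary eigenvalues. Also $z^TG_0z=-|(I-\Pi)z|^2$, where $|\cdot|$ is the Euclidean norm.

Let $F_i(y)=y^TA_iJy$. The forms $F_1=-y_1y_2$ and $F_2=(y_1^2-y_2^2)/2$ have no common zero except the origin. Put

$$\chi_i(z_i)=\frac{F_i(U_i^{-1}z_i)}{|U_i^{-1}z_i|^2},\qquad \chi_i(0)=0,\qquad Q(z)=\sum_i\chi_i(z_i)\,z_i^T(G_0z)_i.$$

The $\chi_i$ are bounded, and $Q$ is continuous. For $z=Uy\ne0$ we have $z_i^T(G_0z)_i=F_i(y)$, so $Q(z)=\sum F_i(y)^2/|y|^2>0$.

By compactness, for small $\delta>0$ the function $z^TG_0z-\delta Q(z)$ is negative on the unit sphere, and the factors $1-\delta\chi_i$ are positive. Hence, for small $\eta>0$, the matrix $G=G_0+2\eta I$ has negative definite diagonal blocks and satisfies

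$$\sum_i\big(1-\delta\chi_i(z_i)\big)\,z_i^T(Gz)_i\le0\qquad\text{for all }z. \tag{4.10}$$

Take $\varphi_i=\frac12x_i^TG_{ii}x_i+\sum_{j\ne i}x_i^TG_{ij}x_j$. The proof of Theorem 1 gives uniqueness, with (4.10) in place of (3.1) and $\psi_u=\pi_u(1-\delta\chi_i(y_u-x_u))(y_u-x_u)$. With complete information and costs $\eta|x_i|^2/2$, the dynamics near the equilibrium point $0$ are $\dot x=(G_0+\eta I)x$. They are unstable. ∎

## 5. Computation of the Equilibrium Point.

We return to scalar strategies. The sides of the boxes in Section 4 may differ by a factor exponential in $N$, so the argument does not absorb the error of an ordinary gradient step of moderate length. We use an implicit step, which can be computed to high accuracy at small expense.

Let $\tau=1/(2L)$, and let $P_u(\eta)$ be the minimizer of $\tau c_u(\xi)+\frac12(\xi-\eta)^2$ over $\xi\in R_u$. For a quadratic cost this is an affine function followed by projection on $R_u$. Starting from any $x^0\in R$, obtain $x^{k+1}$ from $x^k$ by

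$$y^0=x^k,\qquad y_u^{j+1}=P_u\big(x_u^k+\tau\gamma_u(y^j)\big)\quad(j=0,\dots,m),\qquad x^{k+1}=y^{m+1}. \tag{5.1}$$

Each type uses only its own cost and marginal payoff.

**Theorem 6**

*Suppose that every quadratic environment has a unique equilibrium point. Consider an environment whose costs have curvature at least $\mu$, where $0<\mu\le L$. Let $0<\epsilon<1$, let $\kappa=L/\mu$, and let $\Lambda$ be given by (4.2) with $\bar r=1$. Put $m=\lceil\Lambda/\log2\rceil$ and $\ell=\lceil8\kappa\log8N\rceil$. Then (5.1) gives*

$$\|x^k-x^\circ\|\le\epsilon\qquad\text{for all }k\ge\ell\,(64N^2\kappa\Lambda+1). \tag{5.2}$$

*In particular, $O(N^2\kappa^2\Lambda^2\log2N)$ evaluations of $\gamma$ and of each $P_u$ suffice.*

Proof:

We keep the notation of Section 4, with $x^\circ=0$ and $r_u=1$. Put $\nu=1/(4\kappa)$ and $\alpha=\nu/(4N)$.

Each $P_u$ is nonexpansive, so $\|y^{m+1}-y^m\|\le2^{-m}\le\beta_{2N}$. If $x_e^{j+1}>0$, a move of this coordinate toward $0$ is feasible. The optimality condition defining $P_u$ therefore gives

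$$x_e^{j+1}-x_e^j\le\tau\big[f_e(x^{j+1})+L\beta_{2N}\big]. \tag{5.3}$$

Suppose $\|x^{\bar k}\|>\epsilon$. Let $B_k$ be the smallest box containing $0,x^k,x^{k+1},\dots,x^{\bar k}$. These boxes decrease with $k$, and each has a side longer than $\epsilon$. We will show that

$$\Phi(B_{k+\ell})\le\Phi(B_k)-\alpha/2\qquad\text{whenever }k+\ell\le\bar k. \tag{5.4}$$

As in the proof of Theorem 3, the box $B=B_{k+1}$ is split at one of $\beta_0,\dots,\beta_{2N-1}$. Let $b_e$ be the lengths of its sides. If $x_e^k>(1+\alpha)b_e$ for a long side $e$, then $\Phi(B_k)-\Phi(B_{k+1})\ge\log(1+\alpha)\ge\alpha/2$, and (5.4) follows. We may therefore assume that $x_e^k\le(1+\alpha)b_e$ for all long sides.

Apply Lemma 3 to $B$, and put

$$W_0=W(0),\qquad Z=\max_{e\ \mathrm{long}}\,p_e(b_e)\,b_e.$$

Then $0<W_0\le Z$. Since $p_e$ is constant beyond $b_e$,

$$V(x^k)\le N(W_0+\alpha Z)=NW_0+\nu Z/4. \tag{5.5}$$

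The convexity of $V$, together with (5.3) and (4.4), gives

$$V(x^{j+1})+\nu D(x^{j+1})\le V(x^j)+\nu W_0/4,\qquad k\le j<\bar k. \tag{5.6}$$

As $D\ge V$, it follows that

$$(1+\nu)\big(V(x^{j+1})-W_0/4\big)\le V(x^j)-W_0/4. \tag{5.7}$$

In particular, the bound in (5.5) holds for all the $V(x^j)$, $k\le j\le\bar k$.

Because $B$ is the smallest box containing the later iterates, one of them, say $x^{j+1}$, reaches the end of the side which defines $Z$. At this point $D\ge Z$. Hence (5.6) gives

$$\nu Z\le NW_0+\nu Z/4+\nu W_0/4\le NW_0+\nu Z/2,$$

and so $\alpha Z\le W_0/2$.

It now follows from (5.5) that $V(x^k)\le\frac32NW_0$. Since $(1+\nu)^\ell\ge8N$, (5.7) gives $V(x^j)<W_0/2$ for $k+\ell\le j\le\bar k$. Choose $e$ with $V_e(b_e)=W_0$. This side is long, and

$$V_e\big((1-\alpha)b_e\big)\ge W_0-\alpha Z\ge W_0/2.$$

Thus its length in $B_{k+\ell}$ is at most $(1-\alpha)b_e$, which proves (5.4).

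Finally, $\Phi(B_0)\le2N\Lambda$ and $\alpha/2=1/(32N\kappa)$. Therefore $\lfloor\bar k/\ell\rfloor\le64N^2\kappa\Lambda$, and (5.2) follows. ∎

The method also applies to the original game, in which there are no costs and there may be no curvature. A point is an *$\epsilon$-equilibrium* if no player can gain more than $\epsilon$ by changing his own strategy.

**Theorem 7**

*Suppose that every quadratic environment has a unique equilibrium point. Fix a state $s$, let $L$ also bound the $|g_i(x,s)|$, and let $0<\epsilon\le L$. Then an $\epsilon$-equilibrium of the n-person game with payoffs $\varphi_i(\cdot,s)$ can be found with*

$$O\big(n^4\,(L/\epsilon)^2\,\log^3(2nL/\epsilon)\big)$$

*evaluations of $g(\cdot,s)$. The implied constant is absolute.*

Proof:

Give each player one type and the cost $\mu\xi^2/2$, with $\mu=\epsilon/2$. By Theorem 6, the stated number of evaluations gives a point $x$ within $\epsilon/(4L)$ of the equilibrium point $x^\circ$ of this environment. By (2.2), $g_i(x^\circ)(\xi-x_i^\circ)\le\mu$ for every $\xi\in[0,1]$. Hence

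$$g_i(x)(\xi-x_i)\le\mu+2L\|x-x^\circ\|\le\epsilon.$$

By concavity, the left side bounds the gain to player $i$ from changing to $\xi$. ∎
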